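\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{rmk}{Remark}[section]
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\UU}{\mathbb{U}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\Def}{\mathbf{Def}}
\newcommand{\Supp}{\mathbf{Sup}}

\title{Lower Bounds for Encoding Strict Evidential Argumentation in Fuzzy and Three-Valued Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang's tolerant semantics for evidential argumentation allows support cycles to sustain themselves, and has a propositional encoding of linear length. We ask whether the \emph{strict} semantics, which requires well-founded support, also has short encodings. We lift it to $[0,1]$ by the usual stable-model construction and consider formulas over the G\"odel, Product and {\L}ukasiewicz connectives, with standard negation and with equivalence treated as an abbreviation. Our main theorem uses no complexity assumption. For some frameworks of size $O(n)$, every encoding of the strict Product semantics with $k$ auxiliary real variables has length $2^{\Omega(n/\sqrt{n+k})}$, and length $2^{\Omega(n)}$ if $k=0$. In particular, the ranking method that handles cycles in classical and G\"odel logic cannot work. The reason is that Product supports, although monotone, simulate arbitrary arithmetic circuits up to a positive factor. The same simulation shows that strict Product degrees are NP-hard to approximate even when there is only one attack, that checking a strict Product model is coNP-hard, and that deciding whether one exists is $\Sigma_2^P$-hard. We also prove unconditional bounds $2^{\Omega(\sqrt{n/(k+1)})}$ for the strict {\L}ukasiewicz semantics, and $2^{n^{\Omega(1)}}$ for three-valued encodings of Tang's extension-based semantics by $\{\neg,\wedge,\vee\}$-equations without auxiliary variables.
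\end{abstract}

\section{Introduction}

Dung's argumentation frameworks \cite{dung} evaluate arguments by their conflicts alone. Evidential argumentation \cite{oren} adds the requirement that an accepted argument be traceable, through supports, to prima-facie evidence. This idea has been extended to interactions that target other interactions \cite{cayrol18}. The most recent formalism of this kind is Tang's Evidential-Based Higher-Order Set Argumentation Framework (EHSAF) \cite{tang}, in which any set of elements may attack or support any element.

Tang gives two complete semantics. The adjacent semantics checks each element against its immediate attackers and supporters, and therefore tolerates self-sustaining cycles. The extension-based semantics is strict and rejects them. The adjacent semantics is captured by a \emph{normal encoding}, a formula of linear length without auxiliary variables. Reading this formula in G\"odel, Product or {\L}ukasiewicz logic produces a fuzzy semantics. The strict semantics is shown to agree with the encoding only in the absence of support cycles. Since well-founded evidence is the reason for which evidential argumentation was introduced, the main question left by this programme is whether the strict reading has short encodings as well.

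Logic programming suggests an answer. Without auxiliary variables, classical encodings of well-founded support \cite{linzhao} can be exponentially long. Lifschitz and Razborov \cite{lr} showed that superpolynomial growth is unavoidable, under the unproved hypothesis $\mathrm{P}\not\subseteq\mathrm{NC}^1/\mathrm{poly}$. With auxiliary variables the difficulty disappears: each element receives a rank, and must be supported from lower ranks \cite{bed,niemela}. Both methods have been carried over to classes of fuzzy programs \cite{janssen,alviano}. One might therefore expect that ranks always suffice, and that lower bounds will remain conditional.

We show that both expectations fail for the Product semantics, in which several pieces of evidence accumulate like independent probabilities. The operations $uv$ and $u+v-uv$ are monotone, but their nonlinear terms have opposite signs. A support cycle can use this cancellation to run an arbitrary arithmetic computation while its own degree $y$ rises from $0$ towards $1$. Deciding whether the cycle is fully grounded in evidence then amounts to checking an inequality for \emph{every} $y$.

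Our contributions are as follows. Throughout, negation is $1-u$, formulas may mix the connectives of the three logics, and $\leftrightarrow$ is an abbreviation.
\begin{enumerate}
\item We apply the fuzzy stable-model construction to Tang's equations, and check that its three-valued G\"odel models are the extension-based complete labellings (Section 3).
\item We prove that Product supports simulate any arithmetic circuit with linear overhead, up to a positive factor (Theorem~\ref{thm:sim}).
\item We deduce that, for the strict Product semantics, approximating a degree is NP-hard, model checking is coNP-hard and model existence is $\Sigma_2^P$-hard (Theorem~\ref{thm:hard}).
\item We prove that encodings of this semantics with $k$ auxiliary variables need length $2^{\Omega(n/\sqrt{n+k})}$ on some frameworks of size $O(n)$ (Theorem~\ref{thm:main}). Polynomial length thus requires $\Omega(n^2/\log^2 n)$ auxiliary variables, whereas $O(n)$ suffice for the G\"odel semantics.
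\item We prove unconditional lower bounds for the strict {\L}ukasiewicz semantics with few auxiliary variables, and for three-valued equational encodings with none (Theorems~\ref{thm:luk} and~\ref{thm:three}).
\end{enumerate}

Section 2 fixes the definitions and Section 3 introduces the strict semantics. Section 4 contains the simulation and its computational consequences. Section 5 proves the lower bounds, Section 6 compares them with earlier work, and Section 7 concludes.

\section{Preliminaries}

\subsection{Syntax and Semantics of EHSAFs}

We follow \cite{tang}, omitting the dummy elements whose values are fixed there.

\begin{defn}[EHSAF]
An EHSAF consists of a finite set $\UU$ of \emph{elements}, partitioned into arguments, attacks and supports, and a set $\PP\subseteq\UU$ of \emph{prima-facie} elements. Each attack or support $\alpha$ has a non-empty \emph{source} $S\subseteq\UU$ and a \emph{target} in $\UU$. Its \emph{body} is $[\alpha]=S\cup\{\alpha\}$. The attacks and supports with target $\beta$ form the sets $\mathcal K_\beta$ and $\mathcal T_\beta$. The \emph{size} of the framework is $|\UU|$ plus the total size of the sources.
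\end{defn}

For $X\subseteq\UU$, let $\cl(X)$ be the least set $Y$ that contains $X\cap\PP$ and every $\beta\in X$ having a support with body in $Y$. By the support-tree characterisation \cite[Lemma 1]{tang}, the operators of that paper can be written as
\begin{align*}
\Supp(X)&=\PP\cup\{\beta\mid [\alpha]\subseteq\cl(X)\text{ for some }\alpha\in\mathcal T_\beta\},\\
\Def_a(X)&=\{\beta\mid[\alpha]\subseteq X\text{ for some }\alpha\in\mathcal K_\beta\},\\
\Def(X)&=\UU\setminus\cl(\UU\setminus\Def_a(X)),\\
\mathbf{Acc}(X)&=\{\beta\in\Supp(X)\mid[\alpha]\cap\Def(X)\ne\varnothing\text{ for all }\alpha\in\mathcal K_\beta\}.
\end{align*}
Note that $\cl(X)=X\cap\Supp(X)$.

\begin{defn}[Extension-Based Complete Labelling]
A set $E$ is a \emph{complete extension} if $E\cap\Def(E)=\varnothing$ and $\mathbf{Acc}(E)=E$. The associated \emph{extension-based complete labelling} is $1$ on $E$, $0$ on $\Def(E)$ and $\frac12$ elsewhere.
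\end{defn}

\subsection{Propositional Logic Systems}

Negation is $\neg u=1-u$. Conjunction $\otimes$, disjunction $\oplus$ and implication are interpreted as follows, where $u\to v$ equals $1$ whenever $u\le v$.
\[
\begin{array}{l|ccc}
 & u\otimes v & u\oplus v & u\to v\ \ (u>v)\\ \hline
\text{G\"odel} & \min\{u,v\} & \max\{u,v\} & v\\
\text{Product} & uv & u+v-uv & v/u\\
\text{{\L}ukasiewicz} & \max\{0,u+v-1\} & \min\{1,u+v\} & 1-u+v
\end{array}
\]
A \emph{formula} is built from variables, arbitrary real constants in $[0,1]$, negation and any of these nine connectives. Its \emph{length} is the number of nodes in its syntax tree. We define $\varphi\leftrightarrow\psi$ as $(\varphi\to\psi)\wedge(\psi\to\varphi)$ and measure length after expanding it. Logarithms are to base $2$.

Fix one of the three logics. For $L\in[0,1]^{\UU}$, put
\[
A_\beta(L)=\bigotimes_{\alpha\in\mathcal K_\beta}\Bigl(1-\bigotimes_{\gamma\in[\alpha]}L_\gamma\Bigr),
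\qquad
B_\beta(L)=\begin{cases}1&\beta\in\PP,\\ \bigoplus_{\alpha\in\mathcal T_\beta}\bigotimes_{\gamma\in[\alpha]}L_\gamma&\beta\notin\PP.\end{cases}
\]
Empty conjunctions equal $1$ and empty disjunctions equal $0$. The normal encoding of \cite{tang} has value $1$ exactly when $L_\beta=A_\beta(L)\otimes B_\beta(L)$ for all $\beta$.

\subsection{Two Known Bounds}

\begin{lem}[Sign Conditions \cite{bpr}]\label{lem:bpr}
Partition $\mathbb R^d$ according to the signs of $s$ real polynomials of degree at most $D$, where $d,D\ge1$. The total number of connected components of the parts is at most
\[
D(2D-1)^{d-1}\sum_{j=0}^{d}\binom sj4^j\ \le\ (2D)^d\min\{(4s+1)^d,5^s\}.
\]
\end{lem}

\begin{lem}[Monotone Formulas \cite{rm,wegener}]\label{lem:rm}
There are monotone Boolean functions that have monotone circuits of size at most $n$, but whose monotone formulas have size $2^{n^{\Omega(1)}}$.
\end{lem}

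Here \cite{rm} gives the lower bound $n^{\Omega(1)}$ on monotone depth, and \cite{wegener} shows that monotone formulas can be balanced.

\section{Strict Semantics of EHSAFs}

\subsection{Definition and Correspondence}

The following is the standard construction of fuzzy stable models \cite{janssen,cornejo,kettmann}, applied to Tang's equations. It freezes the attacks and builds up support from zero.

\begin{defn}[Strict Model]
An assignment $L\in[0,1]^{\UU}$ is a \emph{strict model} if it is the least fixed point of the monotone map
\[
X\longmapsto\bigl(A_\beta(L)\otimes B_\beta(X)\bigr)_{\beta\in\UU}.
\]
\end{defn}

Every strict model satisfies the normal encoding. The converse holds when there are no support cycles, since the fixed point is then unique.

\begin{defn}[Encoding]
A formula $\varphi$ in the variables $\UU$ and $k$ \emph{auxiliary} variables \emph{encodes} the strict semantics of a framework if, for every $L\in[0,1]^{\UU}$,
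\[
L\text{ is a strict model}\iff \varphi(L,z)=1\text{ for some }z\in[0,1]^k.
\]
\end{defn}

The encodings of \cite{tang} have $k=0$. The next statement is the analogue for EHSAFs of the familiar description of three-valued stable models \cite{prz}.

\begin{thm}[Correspondence]\label{thm:corr}
The strict G\"odel models with values in $\{0,\frac12,1\}$ are exactly the extension-based complete labellings.
\end{thm}

\begin{proof}
Put $\Gamma(X)=\cl(\UU\setminus\Def_a(X))$. Given $E$, let $M=\Gamma(E)=\UU\setminus\Def(E)$ and $V=\UU\setminus\Def_a(M)$. Then $\mathbf{Acc}(E)=\Supp(E)\cap V$.

If $E=\cl(V)$, then $\cl(E)=E$, and so $E=\Supp(E)\cap V$. Conversely, suppose $E=\Supp(E)\cap V$. Then $E=\cl(E)\subseteq\cl(V)$. Moreover $E$ satisfies the closure conditions defining $\cl(V)$, so $E=\cl(V)$. Thus complete extensions correspond to the pairs $E\subseteq M$ with $M=\Gamma(E)$ and $E=\Gamma(M)$.

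Now let $L$ be three-valued, with $E=\{L=1\}$ and $M=\{L\ge\frac12\}$. We have $A_\beta(L)\ge\frac12$ iff $\beta\notin\Def_a(E)$, and $A_\beta(L)=1$ iff $\beta\notin\Def_a(M)$. Thresholds commute with $\min$ and $\max$. The least fixed point is therefore three-valued, is at least $\frac12$ exactly on $\Gamma(E)$, and is $1$ exactly on $\Gamma(M)$. It equals $L$ iff $M=\Gamma(E)$ and $E=\Gamma(M)$.
\end{proof}

\begin{rmk}
The two-valued strict models are the same in all three logics. Intermediate values behave differently, because Product and {\L}ukasiewicz evidence accumulates. In these two logics the least solution of $z=r\oplus z$ is $0$ if $r=0$ and $1$ if $r>0$.
\end{rmk}

\subsection{Ranks in G\"odel Logic}

For comparison with the lower bounds, we record what the known ranking method \cite{bed,niemela,alviano} gives.

\begin{lem}[Ranking]\label{lem:rank}
The strict G\"odel semantics has encodings of linear length with $|\UU|$ auxiliary variables.
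\end{lem}

\begin{proof}
Take variables $\rho_\beta$. The G\"odel formula $\neg(\neg(\rho_\beta\to\rho_\gamma)\to0)$, written $[\rho_\gamma<\rho_\beta]$, is the $\{0,1\}$-valued indicator of that inequality. Conjoin the normal encoding with
\[
\beta\to\bigvee_{\alpha\in\mathcal T_\beta}\ \bigwedge_{\gamma\in[\alpha]}\bigl(\gamma\wedge[\rho_\gamma<\rho_\beta]\bigr)\qquad(\beta\notin\PP).
\]
A satisfying $L$ is a fixed point. By induction on rank it lies below the least fixed point, so it is strict.

Conversely, if $L$ is strict, iteration from zero reaches $L$ in finitely many steps. Rank the elements by decreasing value, breaking ties by the time at which they reach that value. If $\beta\notin\PP$ and $L_\beta>0$, the support that first gives $\beta$ its final value has a body of lower rank.
\end{proof}

\subsection{Circuit Frameworks}\label{sec:circuit}

In all frameworks constructed below, sources consist of arguments, targets are arguments, and all interactions are prima facie. Interactions therefore have value $1$. A \emph{circuit framework} has only the following kinds of arguments.
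\begin{itemize}
\item A \emph{parameter} is a pair $p_j,\bar p_j$ of prima-facie arguments attacking each other.
\item The optional argument $h$ is prima facie and attacks itself.
\item A \emph{gate} is an unattacked argument that is not prima facie.
\end{itemize}
There are no other attacks. Directly from the definition, a circuit framework with $m$ parameters has exactly one strict model for each $x\in[0,1]^m$, and no others. In this model $p_j=x_j$, $\bar p_j=1-x_j$ and $h=\frac12$, and the gates take the least solution of their equations $X_\beta=B_\beta(X)$.

We identify arguments with their values and name supports by their sources. A gate with the single support $\{u,v\}$ computes $u\otimes v$. A gate with the two supports $\{u\}$ and $\{v\}$ computes $u\oplus v$. If an operand is repeated, we first copy it to a gate with the single support $\{u\}$.

\section{The Strict Product Semantics}

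In this section $u\otimes v=uv$ and $u\oplus v=u+v-uv$.

\subsection{Simulation of Arithmetic Circuits}

\begin{lem}[Averaging]\label{lem:avg}
Given gates $u,v$, one can add two gates whose equations have a unique solution for all values of $u,v$, and of which the second equals $\avg(u,v)=(u+v)/2$.
\end{lem}

\begin{proof}
Give a gate $z$ the supports $\{h\}$ and $\{u,z\}$. Its equation is $z=\frac12+\frac12uz$, so $z=1/(2-u)$. Give a second gate the supports $\{h,u\}$ and $\{v,z\}$. Its value is
\[
\frac u2+\Bigl(1-\frac u2\Bigr)\frac{v}{2-u}=\frac{u+v}2.\qedhere
\]
\end{proof}

A \emph{positive circuit} is an acyclic circuit with the operations $uv$, $u\oplus v$ and $\avg(u,v)$. By Lemma~\ref{lem:avg}, it is realised by a linear number of gates whose equations have a unique solution for each input. An \emph{arithmetic circuit} has binary operations $+,-,\times$ and may use the constant $1$.

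\begin{thm}[Simulation]\label{thm:sim}
Let $C(x_1,\dots,x_m,\tau)$ be computed by an arithmetic circuit with $g$ operations. One can construct in polynomial time a positive circuit of size $O(g+m+1)$, with inputs $y$, $x_j$ and $1-x_j$, that computes
\[
F(x,y)=y+s(y)\,C(x,2y-1).
\]
Here $s(y)=2^{-E}\bigl(y(1-y)\bigr)^D$ for integers $E\ge0$ and $D\ge1$ with $E+3D<5\cdot2^g$.
\end{thm}

\begin{proof}
Write $q=y(1-y)$ and $\tau=2y-1$. Say that a function $v(x,y)$ is \emph{carried} if the circuit built so far has two nodes with values $y+v$ and $y-v$.

\medskip\noindent\textbf{Step 1: Initial functions.}
The functions $0$, $q$, $qx_j$ and $q\tau/2$ are carried by the following nodes, as expansion shows.
\[
\begin{array}{c|c|c}
v&y+v&y-v\\ \hline
0&y&y\\
q&y\oplus y&y^2\\
qx_j&y\oplus(x_jy)&y\bigl((1-x_j)\oplus y\bigr)\\
q\tau/2&\avg\bigl(y\oplus y^2,\ y(y\oplus y)\bigr)&\avg\bigl(y^3,\ y\oplus y\oplus y\bigr)
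\end{array}
\]
The two entries of the last row are $(y+3y^2-2y^3)/2$ and $(3y-3y^2+2y^3)/2$.

\medskip\noindent\textbf{Step 2: Operations.}
Suppose that $a^{\pm}=y\pm v$ and $b^{\pm}=y\pm w$ are available. Exchanging $a^+$ and $a^-$ carries $-v$. The nodes $\avg(a^+,b^+)$ and $\avg(a^-,b^-)$ carry $(v+w)/2$. Taking $w=0$ carries $v/2$. For multiplication, observe that
\begin{align*}
a^+b^++a^-b^-&=2y^2+2vw,\\
(a^+\oplus b^-)+(a^-\oplus b^+)&=4y-2y^2+2vw.
\end{align*}
The terms in $y^2$ cancel, and hence
\begin{equation}\label{eq:mult}
\avg\bigl(\avg(a^+b^+,\,a^-b^-),\ \avg(a^+\oplus b^-,\,a^-\oplus b^+)\bigr)=y+vw.
\end{equation}
Exchanging $b^+$ and $b^-$ gives $y-vw$. Each of these constructions adds a bounded number of nodes.

\medskip\noindent\textbf{Step 3: Scaling.}
For every node of the arithmetic circuit, with value $c$, we carry two functions $s$ and $sc$, where $s=2^{-E}q^D$. For the inputs $1$ and $x_j$ take $s=q$, and for $\tau$ take $s=q/2$. For a product $c_1c_2$ take $s=s_1s_2$, so that $sc=(s_1c_1)(s_2c_2)$. For $c_1\pm c_2$ take $s=s_1s_2/2$, so that
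\[
sc=\tfrac12\bigl((s_1c_1)s_2\pm s_1(s_2c_2)\bigr).
\]
Step 2 supplies all these functions. The quantity $E+3D+1$ is at most $5$ at the inputs. At an operation it is at most the sum of its values at the two operands. It is therefore at most $5\cdot2^g$ at the output. The node with value $y+sC$ computes $F$.
\end{proof}

\subsection{Closing the Cycle}

We now feed $F$ back into $y$. Since $F(x,0)=0$, the cycle needs some initial evidence $\sigma$, which we call the \emph{seed}. We use two kinds of seed. The first is a parameter held at a fixed positive value. The second is the function
\begin{equation}\label{eq:seed}
\sigma(y)=(h\oplus y)^{2^{g+6}}=\Bigl(\frac{1+y}2\Bigr)^{2^{g+6}},
\end{equation}
computed by $g+6$ squarings. Let $\mathcal F(C,\sigma)$ be the circuit framework consisting of the gates for $F$ and $\sigma$, in which $y$ is itself a gate with equation $y=\sigma\oplus F(x,y)$. Its size is $O(g+m+1)$. Put
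\begin{equation}\label{eq:G}
G_x(y)=\bigl(\sigma\oplus F(x,y)\bigr)-y=\sigma\cdot(1-y)+(1-\sigma)\,s(y)\,C(x,2y-1).
\end{equation}
We have $G_x(1)=0$. Let $y^*(x)$ be the least zero of $G_x$ in $[0,1]$, and let $L^x$ be the assignment with parameters $x$ that solves the gate equations with $y=1$.

\begin{lem}[Cycle Test]\label{lem:cycle}
For every $x\in[0,1]^m$ the following hold.
\begin{enumerate}
\item The strict model with parameters $x$ has $y=y^*(x)$. In particular, $L^x$ is strict iff $y^*(x)=1$.
\item If $C(x,\tau)\ge0$ for all $\tau\in[-1,1]$, then $y^*(x)=1$. If $G_x(y_0)<0$, then $y^*(x)<y_0$.
\item As a function of $x$, each entry of $L^x$ is a constant, some $x_j$, or some $1-x_j$. If there are no parameters, then $L^x$ is $\frac12$ at $h$ and $1$ elsewhere.
\end{enumerate}
\end{lem}

\begin{proof}
Once $y$ is given, the equations of the other gates have a unique solution. The solutions of the whole system thus correspond to the zeros of $G_x$, and the least solution has the least $y$-coordinate. This proves (1).

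Since $\sigma>0$, the first hypothesis in (2) makes $G_x$ positive on $[0,1)$. The second assertion follows from $G_x(0)>0$ and continuity.

For (3), put $y=1$ in the construction. The gate $x_jy$ has value $x_j$. Every other gate has value $1$, including both gates of each application of Lemma~\ref{lem:avg}.
\end{proof}

\subsection{Computational Consequences}

Models of the normal encoding always exist \cite{tang}, and a rational candidate can be checked by substitution. Both properties are lost when support must be well-founded.

\begin{thm}[Hardness]\label{thm:hard}
The following hold for the strict Product semantics.
\begin{enumerate}
\item Consider circuit frameworks whose only attack is the self-attack of $h$. Each has a unique strict model. For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish whether a given argument has value at most $\varepsilon$ or value $1$.
\item For the same frameworks, it is coNP-hard to decide whether the assignment that is $\frac12$ at $h$ and $1$ elsewhere is a strict model.
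\item It is $\Sigma_2^P$-hard to decide whether an EHSAF has a strict model.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\psi(x_1,\dots,x_m,b_1,\dots,b_r)$ be a 3-CNF formula with $t$ clauses. Let $M$ be the least power of two with $M\ge8$ and $M^2\ge40t$. The Chebyshev polynomial $T_M$, defined by $T_M(\cos\theta)=\cos M\theta$, is the $(\log M)$-fold iterate of $2\tau^2-1$. Put $\tau_0=\tau$ and $\tau_i=T_M(\tau_{i-1})$. Assign to the literals the penalties
\[
d(b_i)=1-\tau_i,\quad d(\neg b_i)=1+\tau_i,\quad d(x_j)=2-2x_j,\quad d(\neg x_j)=2x_j,
\]
which lie in $[0,2]$ for $\tau\in[-1,1]$. The polynomial
\[
C(x,\tau)=-1+\sum_{\text{clauses }K}\ \prod_{l\in K}d(l)
\]
has an arithmetic circuit with a polynomial number $g$ of operations. Form $\mathcal F(C,\sigma)$ with the seed \eqref{eq:seed}, and fix $x\in\{0,1\}^m$.

\medskip\noindent\textbf{Case 1: $\psi(x,\cdot)$ is unsatisfiable.}
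For any $\tau\in[-1,1]$, make $b_i$ true iff $\tau_i>0$. Some clause is false, and all its penalties are at least $1$. Hence $C(x,\tau)\ge0$, and $y^*(x)=1$.

\medskip\noindent\textbf{Case 2: $\psi(x,\cdot)$ is satisfiable.}
The polynomial $T_M$ maps each of the intervals
\[
J_0=[0,\sin\tfrac\pi M],\qquad J_+=[\cos\tfrac\pi M,1],\qquad J_-=[-1,-\cos\tfrac\pi M]
\]
onto $[-1,1]$. Fix a satisfying assignment. Choosing preimages backwards, we find $\tau\in J_0$ such that $\tau_i\in J_+$ when $b_i$ is true and $\tau_i\in J_-$ otherwise. Every clause then has a penalty at most $1-\cos(\pi/M)\le5/M^2$. So $C(x,\tau)\le-1+20t/M^2\le-\frac12$.

The point $y_0=(1+\tau)/2$ lies in $[\frac12,\frac34]$. Since $y_0(1-y_0)\ge\frac18$, we have $s(y_0)\ge2^{-5\cdot2^g}$. Since $(7/8)^8<\frac12$, we have $\sigma(y_0)\le2^{-8\cdot2^g}\le s(y_0)/8$. By \eqref{eq:G},
\[
G_x(y_0)\le s(y_0)/8-s(y_0)/4<0,
\]
and thus $y^*(x)<\frac34$.

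\medskip
Take $m=0$. Lemma~\ref{lem:cycle} gives (2). A fixed number of squarings of $y$, added outside the cycle, gives (1).

For (3), recall that it is $\Sigma_2^P$-complete to decide whether some $x\in\{0,1\}^m$ makes $\psi(x,\cdot)$ unsatisfiable \cite{stockmeyer}. Add a gate $z$ and two prima-facie arguments, $o$ attacked by $y$ and $w$ attacked by $z$. Give $z$ the supports $\{z\}$, $\{w,o\}$ and $\{w,p_j,\bar p_j\}$ for all $j$. These additions do not affect the earlier arguments.

In a strict model, $o=1-y^*(x)$ and $w=1-z$. Moreover $z=1$ if $wo$ or some $wp_j\bar p_j$ is positive, and $z=0$ otherwise. Suppose that $y^*(x)<1$ or that $x$ is not Boolean. Then $z=0$ forces $z=1$, and $z=1$ forces $z=0$, so there is no strict model with parameters $x$. In the remaining case $z=0$ and $w=1$ give one. Hence a strict model exists iff $y^*(x)=1$ for some Boolean $x$.
\end{proof}

Let $\exists\mathbb R$ be the class of problems reducible in polynomial time to the existential theory of the reals.

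\begin{cor}[Unlimited Auxiliary Variables]\label{cor:cond}
Unless $\mathrm{coNP}\subseteq\exists\mathbb R$, no polynomial-time algorithm produces encodings of the strict Product semantics with rational constants, whatever the number of auxiliary variables.
\end{cor}

\begin{proof}
Substitute the assignment of Theorem~\ref{thm:hard}(2) into the encoding. With one variable for each subformula, satisfiability of the result is an existential sentence over the reals of polynomial size.
\end{proof}

The construction also applies outside argumentation. Consider a random tree generated from finitely many types. A type is a true leaf, a false leaf, an AND node or an OR node with two children of specified types, or a node with one child whose type is chosen from two by an independent fair coin. A \emph{proof} is a finite subtree witnessing that the root is true.

\begin{cor}[Random AND/OR Trees]\label{cor:gw}
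For every fixed $\varepsilon\in(0,1)$, given the types, it is NP-hard to distinguish whether the tree has a proof with probability at most $\varepsilon$ or with probability $1$.
\end{cor}

\begin{proof}
The five kinds of type give equations with right-hand sides $1$, $0$, $uv$, $u\oplus v$ and $\avg(u,v)$. Iterating from zero gives the probabilities of proofs of bounded depth, so the probabilities of finite proofs form the least solution. The system in Theorem~\ref{thm:hard}(1) has this form once averages are taken as primitive and $h=\avg(0,1)$.
\end{proof}

\section{Lower Bounds for Encodings}

\subsection{Sets Defined by Short Formulas}

\begin{lem}[Components]\label{lem:comp}
Let $\varphi$ be a formula of length at most $\ell$, where $\ell\ge2$, in $d\ge1$ variables. Let $Z=\{z\in[0,1]^d\mid\varphi(z)=1\}$. Then:
\begin{enumerate}
\item $Z$ is a finite Boolean combination of polynomial inequalities of degree at most $\ell$;
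\item $Z$ has at most $2^{O(d\log^2\ell)}$ connected components;
\item $Z$ has at most $2^{O(\ell)}$ connected components.
\end{enumerate}
The implied constants are absolute.
\end{lem}

\begin{proof}
Variables that do not occur may be dropped, so assume $d\le\ell$. Negation, $uv$ and $u+v-uv$ are each given by one expression. Every other connective chooses one of two \emph{branches} by testing $u\le v$ or $u+v\le1$. Inspection of the connectives shows the following.
\begin{quote}
$(*)$ For each operand, at least one of the two branches does not involve that operand.
\end{quote}

A \emph{pattern} is a choice of branch at every node that has a test. A pattern assigns to each node a formal fraction of polynomials, by the usual rules of arithmetic. Numerator and denominator have degree at most the number of leaves below the node. At points where evaluation follows the pattern, all denominators are positive, since $v/u$ is used only when $u>v\ge0$. Clearing denominators turns each test into a polynomial inequality of degree at most $\ell$. By induction from the leaves, the points of $Z$ that follow a given pattern are defined by these inequalities, one equation at the root, and the inequalities of the cube. This proves (1). By Lemma~\ref{lem:bpr}, each pattern contributes at most $\ell^{O(d)}$ components.

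For (2), we count the patterns that occur. Define the \emph{level} of a node as $\lfloor\log t\rfloor$, where $t$ is the size of its subtree. A node has at most one child of its own level. The nodes of level $i$ therefore form disjoint paths.

Fix the branches at all levels below $i$, and consider one such path. Its lowest node has at most two possible fractions. By $(*)$, each further node has at most one more possible fraction than its child on the path. So every node on the path has at most $\ell+1$ possible fractions. In total there are $O(\ell^2)$ possible test polynomials at level $i$, and their signs at a point determine all branches at that level. By Lemma~\ref{lem:bpr}, the fixed lower branches have at most $\ell^{O(d)}$ extensions to level $i$ that occur. There are at most $1+\log\ell$ levels, which proves (2).

For (3), introduce a variable for the value of each node. For each of the at most $2^\ell$ patterns, correct evaluation with result $1$ is described by $O(\ell)$ conditions of degree at most $2$ in at most $2\ell$ variables. By Lemma~\ref{lem:bpr}, this set has $2^{O(\ell)}$ components. The set $Z$ is the union of the projections of these sets, and projection does not increase the number of components.
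\end{proof}

\subsection{The Product Semantics}

The cycle test hides a universal quantifier. We use it to remove $2^n$ hyperplanes from a cube of dimension $n+1$, with a framework of size $O(n)$.

\begin{thm}[Main Theorem]\label{thm:main}
There are a constant $c>0$ and EHSAFs $\mathcal F_n$ of size $O(n)$ with the following property. For all sufficiently large $n$, every encoding of the strict Product semantics of $\mathcal F_n$ with length $\ell$ and $k$ auxiliary variables satisfies
\[
\ell\ge2^{cn/\sqrt{n+k}}\qquad\text{and}\qquad\ell\ge cn^2.
\]
If $k=0$, it also satisfies $\ell\ge2^{n-1}$.
\end{thm}

\begin{proof}
We construct one framework for the first two bounds and another for the last. Their disjoint union serves as $\mathcal F_n$. Indeed, substituting a strict model of one part into an encoding of the union gives an encoding of the other part.

\medskip\noindent\textbf{Step 1: The first framework.}
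Let $M=2^n$. With parameters $x=(x_0,\dots,x_n)$ and $\delta$, put
\[
P_x(\tau)=\sum_{j=0}^n(2x_j-1)\tau^j,\qquad C(x,\delta,\tau)=T_M(\tau)^2+P_x(\tau)^2-\delta.
\]
Horner's rule and $n$ iterations of $2\tau^2-1$ compute $C$ with $O(n)$ operations. Take $\mathcal F(C,\sigma)$, with a further parameter as the seed. We shall fix $\delta$ and $\sigma$ and study the set
\[
S=\{x\in[0,1]^{n+1}\mid L^x\text{ is strict}\}.
\]

\medskip\noindent\textbf{Step 2: Many points of $S$.}
Let $\xi_1<\dots<\xi_M$ be the zeros of $T_M$, all of which lie in $(-1,1)$. For each $n$-element subset $I$ of $\{1,\dots,M-1\}$, choose a polynomial of degree $n$ with one root in each interval $(\xi_i,\xi_{i+1})$ with $i\in I$. After scaling its coefficients into $[-1,1]$, it equals $P_{x^I}$ for some $x^I\in[0,1]^{n+1}$. It has no zero in common with $T_M$. As there are finitely many sets $I$, we can fix $\delta\in(0,1)$ so that $C(x^I,\delta,\tau)\ge0$ for all $I$ and all $\tau\in[-1,1]$. By Lemma~\ref{lem:cycle}, every $x^I$ belongs to $S$, whichever positive seed is used.

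\medskip\noindent\textbf{Step 3: Separating the points.}
Put $y_i=(1+\xi_i)/2$. Since $s(y_i)>0$, we can fix $\sigma\in(0,1)$ such that
\[
\sigma\cdot(1-y_i)<(1-\sigma)\,s(y_i)\,\delta\qquad(1\le i\le M).
\]
If $P_x(\xi_i)=0$, then $C(x,\delta,\xi_i)=-\delta$. Hence $G_x(y_i)<0$ and $x\notin S$. It follows that the signs of $P_x(\xi_1),\dots,P_x(\xi_M)$ are constant on each component of $S$. For $x=x^I$, this sequence changes sign exactly at the positions in $I$. The points $x^I$ therefore lie in different components, and for large $n$ the set $S$ has at least
\[
\binom{2^n-1}{n}\ge\Bigl(\frac{2^n-1}{n}\Bigr)^n\ge2^{n^2/2}
\]
components.

\medskip\noindent\textbf{Step 4: Counting.}
Substitute $L^x$ into an encoding. By Lemma~\ref{lem:cycle}(3), this replaces each element by a constant, a variable $x_j$ or its negation. We obtain a formula of length at most $2\ell$ in $n+1+k$ variables whose set of models projects onto $S$. Lemma~\ref{lem:comp} gives
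\[
n^2=O(\ell)\qquad\text{and}\qquad n^2=O\bigl((n+k)\log^2(2\ell)\bigr).
\]
These are the first two bounds.

\medskip\noindent\textbf{Step 5: No auxiliary variables.}
For the second framework take $C=x_2-x_1^{2^n}$, again with a parameter as the seed. Put $\kappa=\sup_{0\le y<1}s(y)/(1-y)$, which is positive and finite. Fix $\sigma>0$ so small that $\gamma=\sigma/((1-\sigma)\kappa)$ is less than $1$. By \eqref{eq:G}, $L^x$ is strict if $x_1^{2^n}-x_2<\gamma$ and is not strict if $x_1^{2^n}-x_2>\gamma$.

The boundary of $\{x\mid L^x\text{ is strict}\}$ thus contains an arc of the curve $x_2=x_1^{2^n}-\gamma$. If $k=0$, Lemma~\ref{lem:comp}(1) defines this set by finitely many polynomials of degree at most $2\ell$. Every boundary point is a zero of one of them that is not identically zero. Hence some non-zero polynomial of degree at most $2\ell$ vanishes at infinitely many points of the curve. It is then divisible by $x_2-x_1^{2^n}+\gamma$, so $2\ell\ge2^n$.
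\end{proof}

\begin{cor}[Ranks Do Not Suffice]
Encodings of the strict Product semantics of $\mathcal F_n$ that have polynomial length need $\Omega(n^2/\log^2n)$ auxiliary variables. Encodings with a bounded number of auxiliary variables per element have length $2^{\Omega(\sqrt n)}$.
\end{cor}

\begin{proof}
Both statements follow from the first bound of Theorem~\ref{thm:main}.
\end{proof}

\subsection{The {\L}ukasiewicz Semantics}

\begin{thm}[{\L}ukasiewicz Lower Bound]\label{thm:luk}
There are EHSAFs of size $O(n)$ for which every encoding of the strict {\L}ukasiewicz semantics with $k$ auxiliary variables has length $2^{\Omega(\sqrt{n/(k+1)})}$.
\end{thm}

\begin{proof}
Take one parameter, $u_0=x$ and $\bar u_0=1-x$, and gates computing
\[
u_{i+1}=(u_i\oplus u_i)\otimes(\bar u_i\oplus\bar u_i),\qquad
\bar u_{i+1}=(u_i\otimes u_i)\oplus(\bar u_i\otimes\bar u_i)
\]
for $0\le i<n$, and $w=u_n\otimes u_n$. Call the values of this acyclic circuit \emph{natural}. They satisfy $\bar u_i=1-u_i$ and $u_{i+1}=\min\{2u_i,2-2u_i\}$. The natural value of $w$ is therefore positive on a set $S\subseteq[0,1]$ with $2^{n-1}$ components.

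Add a gate $z$ with supports $\{w\}$ and $\{z\}$, and give every other gate the additional support $\{z\}$. If $x\notin S$, the natural values together with $z=0$ solve the gate equations. If $x\in S$, every solution lies above the natural values, so $w>0$. Then $z=\min\{1,z+w\}$ forces $z=1$, and all gates equal $1$.

Thus the assignment with parameter $x$ and all gates equal to $1$ is strict iff $x\in S$. Substituting it into an encoding of length $\ell$, we obtain $n-1=O((k+1)\log^2(2\ell))$ from Lemma~\ref{lem:comp}(2).
\end{proof}

\subsection{The Three-Valued Semantics}

We finally consider the extension-based semantics itself, and encodings that keep the equational shape of the normal encoding.

\begin{defn}[Equational Encoding]
An \emph{equational encoding} of an EHSAF is a formula $\bigwedge_{\beta\in\UU}(\beta\leftrightarrow\Psi_\beta)$ with the following properties. Each $\Psi_\beta$ is built from the variables $\UU$ and the constants $0,1$ by $\neg$, $\min$ and $\max$. The $\{0,\frac12,1\}$-valued solutions of the equations $L_\beta=\Psi_\beta(L)$ are exactly the extension-based complete labellings.
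\end{defn}

The formula $\Psi_\beta$ may mention any element of the framework, however distant from $\beta$.

\begin{thm}[Three-Valued Lower Bound]\label{thm:three}
There are EHSAFs of size $O(n)$ all of whose equational encodings have length $2^{n^{\Omega(1)}}$.
\end{thm}

\begin{proof}
Take a function $f$ and its circuit from Lemma~\ref{lem:rm}. Replace each input by the disjunction of two new inputs. The lower bound persists, and now $f(u)=1$ whenever $u$ has at most one zero. Realise the circuit as a circuit framework with inputs $p_j$. Give every gate other than the output an additional support from the output.

For a Boolean vector $u$, let $L^u$ have $p_j=u_j/2$ and $\bar p_j=1-u_j/2$, all gates equal to $\frac12$, and all interactions equal to $1$. If $f(u)=0$, the values of the acyclic circuit solve the G\"odel gate equations with output $0$, so $L^u$ is not strict. If $f(u)=1$, every solution has output at least $\frac12$, and hence all gates at least $\frac12$. In that case $L^u$ is the least solution. By Theorem~\ref{thm:corr}, $L^u$ is an extension-based complete labelling iff $f(u)=1$.

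Now take an equational encoding of length $\ell$. Say that $L'$ \emph{refines} $L$ if it agrees with $L$ wherever $L$ is $0$ or $1$. If $\Psi_\beta(L)\in\{0,1\}$, then $\Psi_\beta$ has the same value on every refinement of $L$. We claim that $L^u$ satisfies the equation of every element that is not a gate.
\begin{itemize}
\item For interactions this holds because $L^u$ refines the solution $L^{(1,\dots,1)}$.
\item For $p_j,\bar p_j$ with $u_j=0$, it holds because $L^u$ refines the solution $L^{v}$, where $v$ has its only zero at position $j$.
\item For $p_j,\bar p_j$ with $u_j=1$, take the strict G\"odel model with the same parameters as $L^u$. It is three-valued and refines $L^u$, and $\Psi_{p_j}$ and $\Psi_{\bar p_j}$ equal $\frac12$ on it. They therefore equal $\frac12$ on $L^u$.
\end{itemize}

Consequently $f(u)=1$ iff $\Psi_\beta(L^u)\ge\frac12$ and $\neg\Psi_\beta(L^u)\ge\frac12$ for every gate $\beta$. Push all negations to the leaves. For each literal, the condition of having value at least $\frac12$ under $L^u$ is either constant or equivalent to $u_j=1$ for some $j$. Thresholding turns $\min$ and $\max$ into conjunction and disjunction. So $f$ has a monotone formula of size $O(\ell)$, and Lemma~\ref{lem:rm} applies.
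\end{proof}

\section{Related Work}

\subsection{Encodings of Well-Founded Support}

Cayrol and Lagasquie-Schiex \cite{cayrol20} give first-order encodings of evidential frameworks, and Tang \cite{tang} gives propositional and fuzzy ones. The closest earlier lower bound is that of Lifschitz and Razborov \cite{lr}. It concerns two-valued formulas without auxiliary variables and rests on a complexity hypothesis. The strategy of making a fixed candidate model stable exactly when a hard condition holds goes back to their work. Theorem~\ref{thm:main} is unconditional and remains superpolynomial with almost quadratically many auxiliary variables. It concerns a real-valued semantics, and does not remove the hypothesis from their Boolean theorem.

Fuzzy loop formulas \cite{janssen} and the ordered completion of \cite{alviano} treat recursion through t-norms, with alternative rules combined by maximum. Tang's equations combine alternative supports by the dual t-conorm. Identity \eqref{eq:mult} depends on exactly this difference.

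\subsection{Least Fixed Points and Random Trees}

Least fixed points of monotone functions given by arbitrary Boolean circuits are NP-hard to compute, already in dimension one \cite{epry}. Our cycle test uses the same idea of a search along a line. The new point is that two fixed monotone connectives and the constant $\frac12$ can carry out that search.

Without OR nodes, the probabilities in Corollary~\ref{cor:gw} are extinction probabilities of multi-type branching processes, which can be approximated in polynomial time \cite{esy}. Games on random trees, in which both kinds of node occur, are studied by Holroyd and Martin \cite{holroyd}. We know of no earlier NP-hardness result for these probabilities.

\subsection{Proof Techniques}

Hiding a general computation as a small perturbation of a monotone one is reminiscent of Hrube\v s's work on monotone arithmetic circuits \cite{hrubes}. In our setting the unperturbed function must be exactly the identity, so that the perturbation alone controls the cycle. Encoding satisfiability in one variable is due to Plaisted \cite{plaisted}, and Chebyshev polynomials are used for this purpose in \cite{perrucci}. Lower bounds from connected components follow Ben-Or \cite{benor}, and counting sign patterns level by level follows Mulmuley \cite{mulmuley}. Theorem~\ref{thm:three} uses the connection between three-valued evaluation and monotone complexity developed for hazard-free circuits \cite{hazard}.

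\section{Conclusion}

The cost of requiring well-founded evidence depends on how evidence is combined. In G\"odel logic, one rank per element gives an encoding of linear length. For the Product semantics, a bounded number of auxiliary variables per element forces length $2^{\Omega(\sqrt n)}$, and even checking a model is coNP-hard. Without auxiliary variables, short encodings also fail for the strict {\L}ukasiewicz semantics, and short equational encodings fail for the extension-based semantics.

Three questions remain open. With unlimited auxiliary variables, our unconditional bound for the Product semantics is only quadratic, and Corollary~\ref{cor:cond} is conditional. We have not determined the exact complexity of the problems in Theorem~\ref{thm:hard}. Finally, Theorem~\ref{thm:luk} does not decide whether a linear number of auxiliary variables permits polynomial length in the {\L}ukasiewicz case.

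\begin{thebibliography}{99}
\bibitem{alviano} M. Alviano and R. Pe\~naloza. Fuzzy answer set computation via satisfiability modulo theories. \emph{Theory Pract. Log. Program.} 15, 2015.
\bibitem{bpr} S. Basu, R. Pollack and M.-F. Roy. On the Betti numbers of sign conditions. \emph{Proc. Amer. Math. Soc.} 133, 2005.
\bibitem{bed} R. Ben-Eliyahu and R. Dechter. Propositional semantics for disjunctive logic programs. \emph{Ann. Math. Artif. Intell.} 12, 1994.
\bibitem{benor} M. Ben-Or. Lower bounds for algebraic computation trees. In \emph{STOC}, 1983.
\bibitem{cayrol18} C. Cayrol, J. Fandinno, L. Fari\~nas del Cerro and M.-C. Lagasquie-Schiex. Argumentation frameworks with recursive attacks and evidence-based supports. In \emph{FoIKS}, 2018.
\bibitem{cayrol20} C. Cayrol and M.-C. Lagasquie-Schiex. Logical encoding of argumentation frameworks with higher-order attacks and evidential supports. \emph{Int. J. Artif. Intell. Tools} 29, 2020.
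\bibitem{cornejo} M. E. Cornejo, D. Lobo and J. Medina. Syntax and semantics of multi-adjoint normal logic programming. \emph{Fuzzy Sets Syst.} 345, 2018.
\bibitem{dung} P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. \emph{Artif. Intell.} 77, 1995.
\bibitem{epry} K. Etessami, C. Papadimitriou, A. Rubinstein and M. Yannakakis. Tarski's theorem, supermodular games, and the complexity of equilibria. In \emph{ITCS}, 2020.
\bibitem{esy} K. Etessami, A. Stewart and M. Yannakakis. A polynomial time algorithm for computing extinction probabilities of multitype branching processes. \emph{SIAM J. Comput.} 46, 2017.
\bibitem{holroyd} A. E. Holroyd and J. B. Martin. Galton--Watson games. \emph{Random Structures Algorithms} 59, 2021.
\bibitem{hrubes} P. Hrube\v s. On $\epsilon$-sensitive monotone computations. \emph{Comput. Complexity} 29, 2020.
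\bibitem{hazard} C. Ikenmeyer, B. Komarath, C. Lenzen, V. Lysikov, A. Mokhov and K. Sreenivasaiah. On the complexity of hazard-free circuits. \emph{J. ACM} 66, 2019.
\bibitem{janssen} J. Janssen, S. Schockaert, D. Vermeir and M. De Cock. Reducing fuzzy answer set programming to model finding in fuzzy logics. \emph{Theory Pract. Log. Program.} 12, 2012. arXiv:1104.5133.
\bibitem{kettmann} P. Kettmann, J. Heyninck and H. Strass. Approximation fixpoint theory as a unifying framework for fuzzy logic programming semantics. arXiv:2507.11961, 2025.
\bibitem{lr} V. Lifschitz and A. Razborov. Why are there so many loop formulas? \emph{ACM Trans. Comput. Log.} 7, 2006.
\bibitem{linzhao} F. Lin and Y. Zhao. ASSAT: computing answer sets of a logic program by SAT solvers. \emph{Artif. Intell.} 157, 2004.
\bibitem{mulmuley} K. Mulmuley. Lower bounds in a parallel model without bit operations. \emph{SIAM J. Comput.} 28, 1999.
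\bibitem{niemela} I. Niemel\"a. Stable models and difference logic. \emph{Ann. Math. Artif. Intell.} 53, 2008.
\bibitem{oren} N. Oren and T. J. Norman. Semantics for evidence-based argumentation. In \emph{COMMA}, 2008.
\bibitem{perrucci} D. Perrucci and J. Sabia. Real roots of univariate polynomials and straight line programs. \emph{J. Discrete Algorithms} 5, 2007.
\bibitem{plaisted} D. A. Plaisted. New NP-hard and NP-complete polynomial and integer divisibility problems. \emph{Theoret. Comput. Sci.} 31, 1984.
\bibitem{prz} T. Przymusinski. The well-founded semantics coincides with the three-valued stable semantics. \emph{Fund. Inform.} 13, 1990.
\bibitem{rm} R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. \emph{Combinatorica} 19, 1999.
\bibitem{stockmeyer} L. J. Stockmeyer. The polynomial-time hierarchy. \emph{Theoret. Comput. Sci.} 3, 1976.
\bibitem{tang} S. Tang. Evidential-based higher-order set argumentation framework. arXiv:2608.27824, 2026.
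\bibitem{wegener} I. Wegener. Relating monotone formula size and monotone depth of Boolean functions. \emph{Inform. Process. Lett.} 16, 1983.
\end{thebibliography}

\end{document}
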